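# Breakdown of the posterior distribution in overfitted mixture models

Claude

*Autonomous unpublished manuscript*

**Summary.** When a mixture is fitted with too many components, and the Dirichlet parameter $\alpha$ of the weights is less than half the dimension $d$ of a component parameter, the posterior distribution empties the extra components. We ask how many of the $n$ observations must be altered to prevent this. We consider smooth kernels on a compact parameter set that are identifiable in a strong sense, and alterations confined to a sufficiently large region on which the likelihood ratios and their derivatives are bounded. The answer is of order $n^{2/3}$: if $m\gg\sqrt n$ observations are altered, the worst-case total extra weight is of exact order $\min(1,m^3/n^2)$. When $d=1$ and $1/(2\alpha)$ is not an integer we also find, up to a logarithmic factor, the number of alterations needed to fill $l$ extra components. With $k_0$ true components it is $n^{(j+1)/(j+2)}$, where $j=\min\{\lceil l/k_0\rceil,\lfloor 1/(2\alpha)\rfloor\}$.

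*Keywords*: Bayesian methods; Breakdown point; Contamination; Mixture models; Overfitting; Posterior concentration

## 1. Introduction

A popular way to avoid choosing the number of components of a mixture is to fit too many and to discard those that receive little posterior weight (van Havre *et al.*, 2015; Malsiner-Walli *et al.*, 2016). The fitted model is

$$f_G(x)=\sum_{l=1}^k p_l\,g_{\gamma_l}(x),\qquad G=\sum_{l=1}^kp_l\delta_{\gamma_l},\qquad \gamma_l\in\Gamma\subset\mathbb R^d, \tag{1}$$

with parameter $\theta=(p_1,\dots,p_k,\gamma_1,\dots,\gamma_k)$, and the observations $X_1,\dots,X_n$ are independent with density

$$f_0=f_{G_0},\qquad G_0=\sum_{i=1}^{k_0}p_i^0\delta_{\gamma_i^0},\qquad k_0<k. \tag{2}$$

The practice rests on a theorem of Rousseau and Mengersen (2011). Under a Dirichlet prior with parameter $\alpha<d/2$ the extra weights vanish, essentially at the rate $n^{-1/2}$. When $\alpha>d/2$ a true component is instead shared between several fitted components. Ascolani (2026) has proved a related emptying result for Dirichlet process mixtures.

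Both results assume that the data follow model (2) exactly. Under a fixed misspecification the picture changes: Cai *et al.* (2021) showed that the posterior number of components diverges, and Guha *et al.* (2021) obtained rates of contraction to a Kullback–Leibler projection. Remedies that modify the likelihood have been studied by Miller and Dunson (2019) and Marusic *et al.* (2025), and Hennig (2004) analysed the breakdown of maximum likelihood estimates under gross outliers. We know of no result on how large a perturbation of the data the emptying itself can withstand.

We pose this question in the manner of Donoho and Huber (1983). An adversary may alter $m$ of the $n$ observations. How large can the extra weights become?

There are two natural guesses. The first is that they become of order $m/n$, since the extra components need only absorb the altered points. The second is that emptying fails soon after $m$ exceeds $\sqrt n$. Indeed the prior favours empty components only by a power of $n$, whereas the alterations can change likelihood ratios by a factor $\exp(cm^2/n)$.

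We prove, under the conditions of Section 2.1, that both guesses are wrong. The worst-case extra weight is of order $m^3/n^2$, so emptying survives until $m$ is of order $n^{2/3}$. This exponent is the same for all $d$, all $k>k_0$ and all $\alpha<d/2$. The value of $\alpha$ governs what happens next. If $\alpha>d/4$, all the extra components can be filled at once. When $d=1$ and $\alpha$ is smaller, they can only be filled in stages, at costs $n^{2/3},n^{3/4},n^{4/5},\dots$, up to logarithms. The threshold $1/2$ of Rousseau and Mengersen (2011) is then the first in a sequence $1/2,1/4,1/6,\dots$, each of which adds one stage.

Section 2 states the results and explains the mechanism, Section 3 gives examples and Section 4 describes what is left open. The proofs are in the appendices.

## 2. Robustness of the emptying: main results

### 2.1. Assumptions and notation

The set $\Gamma$ is compact and convex, the $\gamma_i^0$ are distinct interior points of it, and the $p_i^0$ are positive. Densities are taken with respect to a $\sigma$-finite measure $\mathrm dx$, and $F_0(h)=\int hf_0\,\mathrm dx$. We write $\nu(\varphi)=\int\varphi\,\mathrm d\nu$ for a signed measure $\nu$ on $\Gamma$. Put $J=2k$, and let $|\varphi|_J$ be the largest supremum norm of a derivative of $\varphi$ of order at most $J$. The ordered weights are $p_{(1)}\ge\dots\ge p_{(k)}$, so the total extra weight lies between $p_{(k_0+1)}$ and $kp_{(k_0+1)}$.

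*Assumption 1.* Regularity: the function $\gamma\mapsto g_\gamma(x)$ is positive and of class $C^{J+d}$ on $\Gamma$, and

$$W(x)=\max_{|a|\le J+d}\ \sup_{\gamma\in\Gamma}|\partial_\gamma^ag_\gamma(x)|\Big/\inf_{\gamma\in\Gamma}g_\gamma(x)$$

has finite moments of all orders under $f_0$.

*Assumption 2.* Identifiability: if a continuous linear functional on $C^J(\Gamma)$ annihilates $\gamma\mapsto g_\gamma(x)$ for almost all $x$, then it is zero.

*Assumption 3.* Prior: the prior $\pi$ has a Lebesgue density that lies between two positive multiples of $(p_1\cdots p_k)^{\alpha-1}$, for some $\alpha>0$.

Assumption 1 holds for Gaussian location kernels with known covariance, and for Poisson kernels with $\Gamma\subset(0,\infty)$, because $W(x)\le Ce^{C|x|}$. It holds with $W$ bounded for Student and logistic location kernels.

Assumption 2 holds for every location family that satisfies assumption 1. The functional is then a compactly supported distribution whose convolution with the kernel is zero. Its Fourier transform vanishes near the origin, so it annihilates the polynomials, which are dense in $C^J(\Gamma)$. In the Poisson case the functions $e^{-\gamma}\gamma^x$ span a dense subspace. Gaussian kernels with unknown mean and variance are excluded, since they satisfy the heat equation (Ho and Nguyen, 2016).

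Let $B=\{x:W(x)\le R\}$. An *$m$-corruption* of $X^n=(X_1,\dots,X_n)$ is any random vector $Y^n$ such that $Y_i\ne X_i$ for at most $m$ indices, with $X_i,Y_i\in B$ at those indices. It may depend on $X^n$, on $G_0$ and on further randomness. The upper bounds below hold for every $R$, and the lower bounds hold for every sufficiently large fixed $R$. For Student or logistic kernels $B$ is then the whole sample space, so the adversary is unrestricted. For Gaussian or Poisson kernels it is a large bounded set.

For a given sequence of corruptions, with posterior distributions $P^\pi(\cdot\mid Y^n)$, we write

$$\begin{aligned}
S(\theta)=O_\pi(a_n)&\quad\text{if}\quad\lim_{M\to\infty}\limsup_nE\{P^\pi(S>Ma_n\mid Y^n)\}=0,\\
S(\theta)=\Omega_\pi(a_n)&\quad\text{if}\quad\lim_{t\to0}\limsup_nE\{P^\pi(S<ta_n\mid Y^n)\}=0.
\end{aligned}$$

Throughout, $m=m_n$ satisfies $\sqrt n\le m=o(n)$. The rates that appear are

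$$r_j=\min\Big\{1,\Big(\frac{m^{j+2}}{n^{j+1}}\Big)^{1/j}\Big\},\qquad \tilde r_j=\min\Big\{1,\Big(\frac{m^{j+2}}{n^{j+1}\log n}\Big)^{1/j}\Big\}. \tag{3}$$

### 2.2. Main results: worst-case behaviour of the extra weights

**Theorem 1.** Suppose that assumptions 1–3 hold and that $\alpha<d/2$. Recall that $r_1=\min(1,m^3/n^2)$.

(a) For every sequence of $m$-corruptions, $p_{(k_0+1)}=O_\pi(r_1)$.

(b) If $m/\sqrt n\to\infty$, there are $m$-corruptions for which $p_{(k_0+1)}=\Omega_\pi(r_1)$.

(c) If $m/\sqrt n\to\infty$ and $\alpha>d/4$, there are $m$-corruptions for which $p_{(k)}=\Omega_\pi(r_1)$.

Thus the extra components are emptied under all corruptions if and only if $m=o(n^{2/3})$. When $m$ is of order $\sqrt n$, part (a) gives the same rate $n^{-1/2}$ as for clean data. The next result describes the remaining weights for one-parameter kernels.

**Theorem 2.** Suppose that assumptions 1–3 hold, that $d=1$ and that $1\le j\le k-1$.

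(a) If $\alpha<1/(2j)$ and $jk_0<k$, then $p_{(jk_0+1)}=O_\pi(r_j)$ for every sequence of $m$-corruptions.

(b) Let $\alpha>0$ be arbitrary and let $l=\min(jk_0,k-k_0)$. If $m/\sqrt{n\log n}\to\infty$, there are $m$-corruptions for which $p_{(k_0+l)}=\Omega_\pi(\tilde r_j)$. When $l=k-k_0$ these corruptions also give $p_{(k_0+1)}=O_\pi(\tilde r_j)$.

(c) If $1/(2j+2)<\alpha<1/2$ and $m/\sqrt n\to\infty$, there are $m$-corruptions for which $p_{(k)}=\Omega_\pi(r_j)$.

**Corollary 1.** Under assumptions 1–3 let $d=1$ and $\alpha<1/2$, with $1/(2\alpha)$ not an integer. For $1\le l\le k-k_0$ put

$$j=\min\{\lceil l/k_0\rceil,\lfloor1/(2\alpha)\rfloor\}.$$

If $m=o(n^{(j+1)/(j+2)})$, then $p_{(k_0+l)}$ tends to 0 in posterior probability under every sequence of $m$-corruptions. If $m\ge n^{(j+1)/(j+2)}(\log n)^{1/(j+2)}$, there are $m$-corruptions for which $p_{(k_0+l)}=\Omega_\pi(1)$. The logarithm can be omitted if $l=1$ or $j=\lfloor1/(2\alpha)\rfloor$.

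The first assertion is theorem 2(a), since $jk_0+1\le k_0+l$. The others follow from theorem 2(b) when $j=\lceil l/k_0\rceil$, from theorem 2(c) when $j=\lfloor1/(2\alpha)\rfloor$, and from theorem 1(b) when $l=1$.

These results bear on the cut-off below which a weight is declared empty. If a fraction $\eta\gg n^{-1/2}$ of the data is unreliable, a cut-off of order $\eta$ is too low, since spurious weights can be of order $\min(1,n\eta^3)$.

They also show that emptying is much more robust than merging. Take $d=1$, $\alpha>1/2$ and $j=k-1$ in theorem 2(b). Since the adversary need not use the whole budget, any $m\gg\sqrt{n\log n}$ suffices to turn merging into emptying. The reverse change, for $\alpha<1/2$, costs $n^{2/3}$.

The upper bounds come from an inequality for fixed data, proposition 1 in Appendix B, which has two further consequences. First, both theorems remain true if corruptions are replaced by independent samples from densities within $\chi^2$-divergence $(m/n)^2$ of $f_0$. Second, for clean data and $\alpha<d/2$,

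$$P^\pi\{p_{(k_0+1)}>M_nn^{-1/2}(\log\log n)^{3/2}\mid X^n\}\to0\quad\text{almost surely} \tag{4}$$

for every sequence $M_n\to\infty$.

We now outline the argument. The usual approach bounds the numerator and the denominator of a posterior probability separately. With $\eta=m/n$ this loses a factor $\exp(Cn\eta^2)$, which is far too large here. Instead we select $j+1$ atoms near one true component and condition on their moments up to order $2j$, and on all the other atoms. One real parameter $b$ remains free. As $b$ moves far in *either* direction, one of the atoms travels away and loses its weight.

Over a long interval the log-likelihood is an affine function of $b$, up to a bounded error. The adversary can make its slope very large, but an affine function cannot decrease in both directions. One way of emptying an atom therefore costs only a bounded amount of likelihood, and the prior favours it if $j\alpha<d/2$. To block both ways the adversary needs curvature in $b$, which becomes available only when $n\eta^{j+2}$ is of order 1.

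For the lower bounds we construct corruptions that supply this curvature, by prescribing the gradient function of Lindsay (1983).

## 3. Examples

### 3.1. Two Gaussian components fitted to one

The following informal calculation shows where the exponent comes from. It is not used in the proofs.

Let $g_\gamma$ be the $\mathcal N(\gamma,1)$ density and let $G_0=\delta_0$. Write $\mu_r$ for the moments of $G$ and $e_r$ for the sample mean of the $r$th Hermite polynomial. To second order the log-likelihood ratio is $n\sum_{r\ge1}(e_r\mu_r-\mu_r^2/2)/r!$, and the adversary can move the $e_r$ by amounts of order $\eta$.

A centred two-point distribution with variance $v^2$ and skewness $s$ has $\mu_3=sv^3$, $\mu_4=(1+s^2)v^4$ and $p_1p_2=1/(4+s^2)$. The conditional posterior density of $s$ is then roughly proportional to

$$(4+s^2)^{-\alpha}\exp\Big\{\frac{ne_3v^3}6\,s-\frac{n(2v^6-e_4v^4)}{24}\,s^2\Big\},$$

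where $v^2$ is at most of order $\eta$. The linear coefficient can be large as soon as $\eta\gg n^{-2/5}$, but it only selects the sign of $s$. The quadratic coefficient is at most of order $n\eta^3$. For $\alpha<1/2$ the first factor is not integrable, so $|s|$ is at least of order $(n\eta^3)^{-1/2}$. The smaller weight is therefore at most of order $n\eta^3$.

At breakdown $v$ is of order $n^{-1/6}$, which is the local minimax scale found by Heinrich and Kahn (2018) for one extra component. The agreement stops there. Their scale for $j$ extra components corresponds to $\eta=n^{-1/(2j+1)}$, whereas $j$ spurious components can be created with $\eta$ close to $n^{-1/(j+2)}$, which is much smaller for $j\ge2$.

### 3.2. Effect of the Dirichlet parameter

Suppose that counts from a single Poisson distribution are fitted with $k=5$ components. For clean data, every $\alpha<1/2$ gives extra weights that are $O_\pi(n^{-1/2})$. Table 1, which follows from theorem 2, shows that these priors are not equally robust.

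**Table 1.** Number of alterations needed to fill $l$ extra components, up to logarithmic factors ($d=1$, $k_0=1$)

| Prior | $l=1$ | $l=2$ | $l=3$ | $l=4$ |
|---|---|---|---|---|
| $1/4<\alpha<1/2$ | $n^{2/3}$ | $n^{2/3}$ | $n^{2/3}$ | $n^{2/3}$ |
| $1/6<\alpha<1/4$ | $n^{2/3}$ | $n^{3/4}$ | $n^{3/4}$ | $n^{3/4}$ |
| $1/8<\alpha<1/6$ | $n^{2/3}$ | $n^{3/4}$ | $n^{4/5}$ | $n^{4/5}$ |
| $\alpha<1/8$ | $n^{2/3}$ | $n^{3/4}$ | $n^{4/5}$ | $n^{5/6}$ |

## 4. Discussion

The emptying of extra components withstands perturbations that are much larger than sampling error, although it is driven by a prior advantage that is only polynomial in $n$. No fixed value of $\alpha$ postpones the first breakdown beyond $n^{2/3}$. At least for $d=1$, a smaller value does limit the number of spurious components that can then appear. This is a reason to choose $\alpha$ well below $d/2$.

The results are asymptotic and concern the worst case, so a particular contamination may do much less harm. We have not determined whether the logarithm in theorem 2(b) is necessary, and corollary 1 leaves out integer values of $1/(2\alpha)$. For $d\ge2$ and $\alpha\le d/4$ we have found the exact order of the largest extra weight only. Non-compact parameter sets and location–scale Gaussian kernels are not covered.

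## Appendix A: Preliminary results

The letters $c$ and $C$ denote positive constants that depend only on the model, the prior and $G_0$, and may change from line to line. We write $a\asymp b$ when $cb\le a\le Cb$. For any $\eta$ under discussion we put $z=\eta\sqrt n$.

Let $\mathcal G$ be the set of probability measures on $\Gamma$ with at most $k$ atoms, and let

$$\|\nu\|=\max_{|a|<J}|\nu(\gamma^a)|,\qquad\rho(\gamma)=\min_i|\gamma-\gamma_i^0|.$$

Let $\Gamma_1,\dots,\Gamma_{k_0}$ be the partition of $\Gamma$ into the Voronoi cells of the $\gamma_i^0$. The first lemma is of a familiar type; compare Wu and Yang (2020) for (5) and Gassiat and van Handel (2014) for (6).

**Lemma 1.** For $G,G'\in\mathcal G$ and $\varphi\in C^J(\Gamma)$,

$$|(G-G')(\varphi)|\le C_1\|G-G'\|\,|\varphi|_J, \tag{5}$$

$$\|G-G_0\|\asymp\sum_i|G(\Gamma_i)-p_i^0|+\sum_i\Big|\int_{\Gamma_i}(\gamma-\gamma_i^0)\,\mathrm dG\Big|+G(\rho^2). \tag{6}$$

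*Proof.* List the atoms of $G$ and $G'$ as $\zeta_0,\dots,\zeta_{J-1}$, with repetitions if necessary. By the interpolation theorem of Kergin (1980), in the form given by Micchelli (1980), the polynomial

$$\sum_{r=0}^{J-1}\int \mathrm D^r\varphi(t_0\zeta_0+\dots+t_r\zeta_r)[\gamma-\zeta_0,\dots,\gamma-\zeta_{r-1}]\,\mathrm dt$$

agrees with $\varphi$ at these points. Here the $r$th integral is over the standard $r$-simplex. The polynomial has degree less than $J$ and coefficients bounded by $C|\varphi|_J$, which gives (5).

In (6), the left-hand side is at most a multiple of the right-hand side by Taylor expansion on each cell. For the converse, first apply (5) to $\prod_i|\gamma-\gamma_i^0|^2\asymp\rho^2$. Then apply it to smooth functions that agree with $\mathbb 1_{\Gamma_i}$, or with the coordinates of $(\gamma-\gamma_i^0)\mathbb 1_{\Gamma_i}$, near all the true atoms. The error in these replacements is at most $C\rho^2$. ∎

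Let $\mathcal H$ be the space of bounded measurable functions $h(x)$ that vanish outside a set on which $W$ is bounded. Put $Kh(\gamma)=\int hg_\gamma\,\mathrm dx$. A continuous functional that annihilates $K\mathcal H$ annihilates $g_\cdot(x)$ for almost all $x$. By assumption 2 and the Hahn–Banach theorem, $K\mathcal H$ is therefore dense in $C^J(\Gamma)$. For each $|a|<J$ fix $h_a\in\mathcal H$ with $|Kh_a-\gamma^a|_J\le1/(4C_1)$.

For a data set with empirical measure $\mathbb P_n$, let $l_n$ be the log-likelihood and let

$$D_G(\gamma)=\mathbb P_n(g_\gamma/f_G)-1$$

be the gradient function. We call the data set *regular* if

$$\mathbb P_n(W^4)\le F_0(W^4)+1,\qquad\max_{|a|<J}|\mathbb P_n(h_ag_\gamma/f_0)-\gamma^a|_J\le1/(2C_1).$$

**Lemma 2.** For regular data and $G,G'\in\mathcal G$,

$$-Cn\|G'-G\|^2\le l_n(G')-l_n(G)-n(G'-G)(D_G)\le-cn\|G'-G\|^2, \tag{7}$$

$$|D_G|_J\le C,\qquad|D_{G'}-D_G|_J\le C\|G'-G\|. \tag{8}$$

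If $\sqrt n\le m=o(n)$, any sequence of $m$-corruptions is regular with probability tending to 1 and satisfies $|D_{G_0}|_J=O_P(m/n)$.

*Proof.* Put $\nu=G'-G$, $y=(f_{G'}-f_G)/f_G$ and $y_0=(f_{G'}-f_G)/f_0$. The ratio of any two mixtures lies in $[1/W,W]$, and $|y|\le C_1W\|\nu\|$ by (5). This gives (8).

The middle expression in (7) equals $-n\mathbb P_n\{y-\log(1+y)\}$, and

$$\frac{y_0^2}{2W^4}\le\frac{y^2}{2W^2}\le y-\log(1+y)\le\frac{W^2y^2}2\le CW^4\|\nu\|^2.$$

The first inequality in (7) follows. For the second, regularity and (5) give

$$\max_a|\mathbb P_n(h_ay_0)|=\max_a|\nu\{\mathbb P_n(h_ag_\cdot/f_0)\}|\ge\|\nu\|/2.$$

Since $h_aW^2$ is bounded, the Cauchy–Schwarz inequality yields $\mathbb P_n(y_0^2/W^4)\ge c\|\nu\|^2$.

Next consider an independent sample from a distribution $F$ with $F(W^2)\le C$, a function $h$ with $|h|\le C$, and any $G\in\mathcal G$. The Sobolev embedding $H^{J+d}(\Gamma)\subset C^J(\Gamma)$ gives

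$$E\,|(\mathbb P_n-F)(hg_\cdot/f_G)|_J^2\le C\sum_{|a|\le J+d}\int_\Gamma E\{(\mathbb P_n-F)(h\,\partial^ag_\gamma/f_G)\}^2\,\mathrm d\gamma\le C/n. \tag{9}$$

Apply (9) and the law of large numbers to $X^n$. An $m$-corruption changes $\mathbb P_n(W^4)$ by $O(m/n)$. It changes $\mathbb P_n(h_ag_\cdot/f_0)$ and $D_{G_0}$ by $O(m/n)$ in the norm $|\cdot|_J$. The last assertion follows. ∎

If $\|G-G_0\|$ is small, then by (6) the heaviest atom in each cell has weight at least $c_0=\min_ip_i^0/(2k)$. We call these $k_0$ atoms *main* and the other $k_1=k-k_0$ atoms *extra*. Let $N=k_0(d+1)-1$, and let $\lambda$ be the measure $p^{\alpha-1}\mathrm dp\,\mathrm d\gamma$ on $(0,1]\times\Gamma$.

**Lemma 3.** There is a $\delta_0>0$ such that the following statements hold for $\delta\le\delta_0$ and measurable $S\subset((0,1]\times\Gamma)^{k_1}$.

(a) The prior probability that $\|G-G_0\|\le\delta$ and that the extra atoms, in some order, form an element of $S$ is at most $C\delta^N\lambda^{k_1}(S)$.

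(b) Suppose that $S\subset\{p\le c_0,\ p\rho^2\le\delta\}^{k_1}$. Then there is a set of prior probability at least $c\delta^N\lambda^{k_1}(S)$ on which $\|G-G_0\|\le C\delta$, the last $k_1$ atoms form an element of $S$, and

$$|\gamma_i-\gamma_i^0|\le\delta+C\sum_{l>k_0}p_l\,\rho(\gamma_l),\qquad i\le k_0. \tag{10}$$

*Proof.* (a) Fix the labels of the main atoms and the values of the extra atoms. By (6), each of the $k_0-1$ free main weights lies in an interval of length $C\delta$. Given these weights, each main location lies in a ball of radius $C\delta$. The main weights contribute a bounded factor to the prior density.

(b) Given the last $k_1$ atoms, choose $(\bar p_i,\bar\gamma_i)$, $i\le k_0$, so that the first two sums in (6) vanish. Then $\bar p_i\ge p_i^0/2$ and

$$|\bar\gamma_i-\gamma_i^0|\le C\sum_{l>k_0}p_l\rho(\gamma_l)\le C\sqrt\delta.$$

Take all parameters with $|p_i-\bar p_i|\le\delta$ for $i<k_0$ and $|\gamma_i-\bar\gamma_i|\le\delta$ for $i\le k_0$, and apply (6). ∎

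## Appendix B: Proof of the upper bounds

**Proposition 1.** Suppose that assumptions 1–3 hold, that $j=1$ or $d=1$, and that $jk_0<k$ and $j\alpha<d/2$. Let $x^n$ be a regular data set with $|D_{G_0}|_J\le\eta$, where $n^{-1/2}\le\eta\le\delta_0$. Then for all $t>0$ and all $M\ge C$,

$$P^\pi(p_{(jk_0+1)}>t\mid x^n)\le C\Big(\frac{M^3\eta z^{2/j}}t\Big)^{d/2-j\alpha}+C\exp(-cM^2z^2).$$

### B.1. Concentration of the mixing measure

For $T\ge1$, rescaling $p$ shows that

$$\lambda\{p\rho^2\le CT\eta\}\le CT^\alpha\lambda\{p\le c_0,\ p\rho^2\le\eta\}.$$

Lemma 3 therefore gives

$$\pi(\|G-G_0\|\le T\eta)\le CT^C\pi(\|G-G_0\|\le C\eta)$$

when $T\eta\le\delta_0$. The same bound holds when $T\eta>\delta_0$, because the last probability is at least $c\eta^C$.

By (5) and (7), $l_n(G)-l_n(G_0)\ge-Cz^2$ when $\|G-G_0\|\le C\eta$. For large $T$, it is at most $-cT^2z^2$ when $\|G-G_0\|\ge T\eta$. Summing over the shells $T\eta<\|G-G_0\|\le(T+1)\eta$, $T=M,M+1,\dots$, gives

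$$P^\pi(\|G-G_0\|>M\eta\mid x^n)\le C\exp(-cM^2z^2).$$

It remains to prove that, for any $\eta\ge n^{-1/2}$ with $|D_{G_0}|_J\le\eta$,

$$P^\pi(p_{(jk_0+1)}>t,\ \|G-G_0\|\le\eta\mid x^n)\le C(\eta z^{2/j}/t)^{d/2-j\alpha}. \tag{11}$$

The proposition then follows by using (11) with $M\eta$ in place of $\eta$.

### B.2. Conditioning on moments

On the event in (11), some cell contains $j+1$ atoms of weight greater than $t$. Fix the cell and the labels of these atoms, and when $d=1$ also fix the order of their locations. There are finitely many such choices. Let $A$ be the corresponding part of the event, and let $H$ be the positive measure formed by the selected atoms. Translate $\Gamma$ so that the true atom of the cell is 0.

By (6), on $A$ the atoms of $H$ lie within $\delta/2$ of 0, where $\delta=C\sqrt{\eta/t}$. Put $u=c_2z^{-1/j}$, where $c_2\le1$ is such that $\Gamma$ contains the ball of radius $4c_2$ about 0. It suffices to show that

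$$P^\pi(A\mid x^n)\le C(\delta/u)^{d-2j\alpha}, \tag{12}$$

and we may assume that $\delta\le u$.

In Section B.3 we construct coordinates $(\theta',b)$, with $b$ real, that have the following properties on every fibre $\{\theta'\text{ fixed}\}$ that meets $A$.

(i) The atoms outside $H$ and the moments of $H$ of order at most $2j$ are constant. The moments of $H$ of order $2j+1$ are affine in $b$.

(ii) On $A$ we have $|b|\le\delta$. Every value $|b|\le2u$ occurs on the fibre, and for these values the atoms of $H$ lie within $4u$ of 0.

(iii) The conditional prior probability of $[-\delta,\delta]$ is at most $C(\delta/u)^{d-2j\alpha}$ times that of each of the intervals $[u,2u]$ and $[-2u,-u]$.

Consider such a fibre, a point $b_0$ of it in $A$, and any $|b|\le2u$. Put $\nu_b=G_b-G_{b_0}=H_b-H_{b_0}$. By (i) and (6), $H_b(|\gamma|^2)=H_{b_0}(|\gamma|^2)\le C\eta$. Hence, by (ii),

$$H_b(|\gamma|^r)\le C\eta u^{r-2},\qquad2\le r\le2j+2.$$

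Since $\nu_b$ annihilates the polynomials of degree at most $2j$, Taylor expansion gives $\|\nu_b\|\le C\eta u^{2j-1}\le C\eta u^j$. Thus

$$n\|\nu_b\|^2\le Cz^2u^{2j}\le C.$$

By (8), the function $D=D_{G_{b_0}}$ satisfies $|D|_J\le C\eta$. Expand it about 0 to degree $2j+1$. By (i), the Taylor polynomial contributes $a(b-b_0)$ to $n\nu_b(D)$, for some number $a$ that does not depend on $b$. The remainder contributes at most $Cn\eta\cdot\eta u^{2j}\le C$ in absolute value. By (7),

$$|l_n(G_b)-l_n(G_{b_0})-a(b-b_0)|\le C,\qquad|b|\le2u.$$

No bound on $a$ is needed. If $a\ge0$, the likelihood everywhere on $[u,2u]$ is at least $c$ times its supremum on $[-\delta,\delta]$. If $a<0$, the same is true on $[-2u,-u]$. By (ii) and (iii), the conditional posterior probability of $A$ given $\theta'$ is at most $C(\delta/u)^{d-2j\alpha}$. Integration over $\theta'$ gives (12).

### B.3. Construction of the coordinates

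By assumption 3 it is enough to verify (iii) for the density $\prod p_l^{\alpha-1}$. We ignore the null set on which two locations coincide. The total mass of $H$ is always part of $\theta'$, so the constraint $\sum p_l=1$ does not affect the conditional distribution of $b$.

*Case $j=1$.* Write the two atoms as $(p_1,\gamma_1)$ and $(p_2,\gamma_2)$, and put

$$q=\frac{p_2}{p_1+p_2},\quad\bar\gamma=(1-q)\gamma_1+q\gamma_2,\quad v=\sqrt{q(1-q)}\,(\gamma_2-\gamma_1),\quad b=\frac{(1-2q)|v|}{\sqrt{q(1-q)}}.$$

Let $\theta'$ consist of $p_1+p_2$, $\bar\gamma$, $v$ and the other atoms. The normalized measure $H/(p_1+p_2)$ has mean $\bar\gamma$, covariance $vv^{\mathrm T}$ and third central moment $b\,v^{\otimes3}/|v|$. This gives (i).

Next,

$$|\gamma_2-\gamma_1|^2=\frac{|v|^2}{q(1-q)}=b^2+4|v|^2.$$

On $A$ this is at most $\delta^2$, so $|b|\le\delta$ and $2|v|\le\delta$; also $|\bar\gamma|\le\delta/2$. For $|b|\le2u$ both atoms are then within $3u$ of $\bar\gamma$, which gives (ii).

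The conditional density of $q$ is proportional to $\{q(1-q)\}^{\alpha-1-d/2}$, and $|\mathrm db/\mathrm dq|=|v|\{q(1-q)\}^{-3/2}/2$. The conditional density of $b$ is therefore proportional to

$$(b^2+4|v|^2)^{(d-1)/2-\alpha}.$$

Because $d-1-2\alpha>-1$, the integral of this function over $[-\delta,\delta]$ is at most $C\delta^{d-2\alpha}$. Its integral over either outer interval is at least $cu^{d-2\alpha}$. This gives (iii).

*Case $d=1$.* Let $\mu_r$ be the moments of $H$, and let $\theta'$ consist of $\mu_0,\dots,\mu_{2j}$ and the other atoms. We use the classical correspondence behind Gaussian quadrature (Golub and Welsch, 1969). Probability measures on $\mathbb R$ with exactly $j+1$ atoms are in bijection with symmetric tridiagonal matrices $\mathbf T$ of size $j+1$ with positive off-diagonal entries. The atoms are the eigenvalues of $\mathbf T$, and the $r$th moment is $(\mathbf T^r)_{11}$.

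Let $b$ be the last diagonal entry of the matrix of $H/\mu_0$. The other entries determine, and are determined by, the normalized moments of order at most $2j$. Given these entries, $\mu_{2j+1}$ is affine in $b$ with positive slope. This gives (i).

A diagonal entry lies between the extreme eigenvalues, so $|b|\le\delta/2$ on $A$. Changing $b_0$ to $b$ moves each eigenvalue by at most $|b-b_0|$. This gives (ii).

The following change of variables is similar to one of Dumitriu and Edelman (2002). Let $\Delta$ be the Vandermonde determinant of the $j+1$ locations and let $P$ be the product of their weights. The Jacobian of the map from the atoms to $(\mu_0,\dots,\mu_{2j+1})$ is a weighted confluent Vandermonde determinant, of absolute value $P\Delta^4$. The Hankel determinant $\det(\mu_{r+s})_{0\le r,s\le j}$ equals $P\Delta^2$ and is constant on the fibre. The density in moment coordinates is

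$$\frac{P^{\alpha-1}}{P\Delta^4}=(P\Delta^2)^{\alpha-2}(\Delta^2)^{-\alpha},$$

so the conditional density of $b$ is proportional to $(\Delta^2)^{-\alpha}$.

Now $\Delta^2$ is the discriminant of the characteristic polynomial of $\mathbf T$. That polynomial has degree $j+1$ and coefficients affine in $b$, so $\Delta^2$ is a polynomial in $b$ of some degree $s\le2j$. The conditional density is thus proportional to $\omega(b)=\prod_{r\le s}|b-\zeta_r|^{-\alpha}$, for some complex numbers $\zeta_r$. Since $s\alpha<1$, Hölder's inequality gives

$$\int_{-\delta}^\delta\omega\le\prod_r\Big(\int_{-\delta}^\delta|b-\zeta_r|^{-s\alpha}\,\mathrm db\Big)^{1/s}\le C\delta\prod_r(\delta+|\zeta_r|)^{-\alpha}.$$

For $|b|\le2u$ we have $|b-\zeta_r|\le(2u/\delta)(\delta+|\zeta_r|)$. The integral of $\omega$ over either outer interval is therefore at least

$$cu\,(\delta/u)^{2j\alpha}\prod_r(\delta+|\zeta_r|)^{-\alpha}.$$

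This gives (iii) and completes the proof of proposition 1. ∎

### B.4. Consequences

By lemma 2, the hypotheses of proposition 1 hold with probability arbitrarily close to 1 when $\eta$ is a large multiple of $m/n$. If $r_j<1$ then $\eta z^{2/j}$ is a constant multiple of $r_j$, and if $r_j=1$ there is nothing to prove. Taking first $M$ and then $t/r_j$ large proves theorems 1(a) and 2(a).

For samples from a density within $\chi^2$-divergence $(m/n)^2$ of $f_0$, the last assertion of lemma 2 follows from (9), the Cauchy–Schwarz inequality and Chebyshev's inequality. The same upper bounds therefore hold. So do the lower bounds, because the data constructed in Appendix C are samples from densities $f_0\{1+O(\eta)\}$, with $\eta$ at most a small multiple of $m/n$.

Finally, clean data are almost surely regular for large $n$, by the strong law in the Hilbert space $H^{J+d}(\Gamma)$. The law of the iterated logarithm for square integrable variables in that space (Ledoux and Talagrand, 1991, chapter 8) gives $|D_{G_0}|_J=O\{(n^{-1}\log\log n)^{1/2}\}$ almost surely. Proposition 1 with $j=1$ then gives (4).

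## Appendix C: Proof of the lower bounds

### C.1. Prescribing the gradient function

The next lemma shows that the adversary can centre the likelihood at a chosen measure $G_*$ and add a penalty on the locations of the atoms.

**Lemma 4.** Fix $1\le j\le k-1$, $a_0>0$ and $\kappa>0$. There are constants $\tau\ge1$, $R_0$ and $C_\kappa\ge1$ with the following property. Let $n^{-1/2}\le\eta\to0$. Let $G_*\in\mathcal G$, and let $V\ge0$ be a polynomial of degree at most $2k^2$, both non-random but depending on $n$, such that

$$\|G_*-G_0\|\le a_0\eta,\qquad|V|_J\le a_0,\qquad\eta\,G_*(V+\rho^{2j+2})=O(n^{-1/2}).$$

If $R\ge R_0$, there are $(C_\kappa n\eta)$-corruptions, functions $\psi$ with $|\psi|\le\kappa\rho^{2j+2}$, and variables $\xi_n=O_P(1)$ such that, with probability tending to 1, all $G\in\mathcal G$ satisfy

$$-Cn\|G-G_*\|^2-\xi_n\le l_n(G)-l_n(G_*)+\tau n\eta\,(G-G_*)(V+\psi)\le-cn\|G-G_*\|^2+\xi_n. \tag{13}$$

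The constants $c$ and $C$ do not depend on $\kappa$ or $a_0$.

*Proof.* Put

$$U(\gamma)=F_0(g_\gamma/f_{G_*})-1=\int g_\gamma\,\frac{f_0-f_{G_*}}{f_{G_*}}\,\mathrm dx.$$

Then $G_*(U)=0$, and $|U|_J\le Ca_0\eta$ by (5).

Let $\Lambda$ map a function on $\Gamma$ to the vector of its derivatives of order at most $2j+1$ at the true atoms. This map is onto a finite-dimensional space and $K\mathcal H$ is dense. Hence there is a linear map $L$ into $\mathcal H$ such that $\Lambda KL$ is the identity. By density again, for any $\varepsilon>0$ there is a linear map $L_\varepsilon$ from the polynomials of degree at most $2k^2$ into $\mathcal H$ with $|KL_\varepsilon V-V|_J\le\varepsilon|V|_J$. Define

$$U_1=U-\tau\eta(KL_\varepsilon V-V),\qquad h=-\tau\eta L_\varepsilon V-L\Lambda U_1,\qquad\psi=\frac{KL\Lambda U_1-U_1}{\tau\eta}.$$

Then

$$U+Kh=-\tau\eta(V+\psi),\qquad\Lambda\psi=0,\qquad|\psi|_J\le Ca_0(\tau^{-1}+\varepsilon).$$

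If $\tau$ is large and $\varepsilon$ is small, Taylor's theorem gives $|\psi|\le\kappa\rho^{2j+2}$. The function $h/\eta$ lies in a bounded subset of a fixed finite-dimensional subspace of $\mathcal H$.

Let $e=\int hf_{G_*}\,\mathrm dx$. Then $|e|\le\sup|h|$, and also $e=G_*(Kh)=-\tau\eta G_*(V+\psi)=O(n^{-1/2})$. Fix $h^\circ\in\mathcal H$ with $F_0(h^\circ)=1$, and set

$$f_*=f_0+hf_{G_*}-eh^\circ f_0.$$

For suitable $R_0$ and $C_\kappa$, we have $f_*=f_0$ outside $\{W\le R_0\}$ and $|f_*/f_0-1|\le C_\kappa\eta$ everywhere. Thus $f_*$ is a probability density for large $n$.

Couple each $X_i$ maximally with a variable $Y_i$ of density $f_*$, independently over $i$. The two differ with probability at most $C_\kappa\eta/2$, and in that case both lie in $B$. With probability tending to 1 at most $C_\kappa n\eta$ pairs differ. On the remaining event we leave the data unaltered.

By lemma 2 these data are regular with probability tending to 1. By (9) and the bound on $e$,

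$$D_{G_*}=-\tau\eta(V+\psi)+Z_n,\qquad|Z_n|_J=O_P(n^{-1/2}).$$

Substitute this into (7), and use $n|(G-G_*)(Z_n)|\le\tfrac12cn\|G-G_*\|^2+Cn|Z_n|_J^2$. This gives (13). ∎

### C.2. Proof of theorems 1(b), 1(c) and 2(c)

Let $\alpha<d/2$ and $m/\sqrt n\to\infty$, and take $j=1$ for theorem 1. For a small constant $\varepsilon_0$ put

$$\eta=\varepsilon_0\min(m/n,n^{-1/(j+2)}),\qquad\sigma=z^{-1/j},\qquad w=\eta z^{2/j}=\varepsilon_0^{(j+2)/j}r_j.$$

Then $z\to\infty$, $\sigma\to0$, $w\le c_0$ and

$$w\sigma^2=\eta,\qquad n\eta\,w\sigma^{2j+2}=1. \tag{14}$$

Let $V=\prod_i|\gamma-\gamma_i^0|^{2j+2}\asymp\rho^{2j+2}$, and fix $\kappa$ such that $\kappa\rho^{2j+2}\le V/2$. We choose $G_*$ by averaging over a set of candidates, which avoids any logarithmic loss.

*Step 1: the candidates.* Define

$$S_1=\{w/2\le p\le w,\ \sigma/2\le\rho\le\sigma\},\qquad S_2=\{p\le w,\ n\eta\,p\rho^{2j+2}\le1\}.$$

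By (14), $S_1\subset S_2\subset\{p\rho^2\le\eta\}$. Also $\lambda(S_1)\asymp w^\alpha\sigma^d$. Let $\Theta_*$ be the set given by lemma 3(b) for $\delta=\eta$ and $S=S_1\times S_2^{k_1-1}$. Then

$$\pi(\Theta_*)\ge c\eta^N\lambda(S_1)\lambda(S_2)^{k_1-1}. \tag{15}$$

On $S_2$ we have $p\rho\le\sqrt{w\eta}=w\sigma$, so by (10) the first $k_0$ atoms satisfy $\rho\le Cw\sigma$ on $\Theta_*$. Consequently, on $\Theta_*$,

$$\|G-G_0\|\le C\eta,\qquad n\eta\,G(V)\le C,\qquad G(\rho^2)\ge\eta/8. \tag{16}$$

*Step 2: prior mass near the candidates.* For $T\ge1$, let $\Theta_T$ be the set of $\theta$ such that $n\eta G(V)\le T$ and $n\|G-G'\|^2\le T$ for some $\theta'\in\Theta_*$. Here $G'$ is the mixing measure of $\theta'$. We claim that

$$\pi(\Theta_T)\le CT^C\pi(\Theta_*). \tag{17}$$

On $\Theta_T$ we have $\|G-G_0\|\le CT\eta$. If $CT\eta>\delta_0$, the claim holds because $w,\sigma\ge\eta$ and so $\pi(\Theta_*)\ge c\eta^C$. Suppose therefore that $CT\eta\le\delta_0$. Every extra atom belongs to

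$$S(T)=\{p\rho^2\le CT\eta,\ n\eta\,p\rho^{2j+2}\le CT\}.$$

Since $\alpha<d/2$,

$$\lambda[S(T)\cap\{p\ge cw/T\}]\le C\int_{cw/T}^\infty p^{\alpha-1}(T\eta/p)^{d/2}\,\mathrm dp\le CT^C\lambda(S_1). \tag{18}$$

Rescaling $p$ gives $\lambda[S(T)\cap\{p\le w\}]\le CT^\alpha\lambda(S_2)$. Hence $\lambda\{S(T)\}\le CT^C\lambda(S_2)$. By lemma 3(a) and (15), it remains to show that some extra atom lies in a set of measure at most $CT^C\lambda(S_1)$. Let $c_3$ be a small constant.

If $T>c_3z^2$ any extra atom will do, because

$$\lambda(S_2)\le Cw^\alpha\le C\sigma^{-d}\lambda(S_1)\le CT^{d/2}\lambda(S_1).$$

If $T\le c_3z^2$, then $\|G-G'\|\le\sqrt{c_3}\,\eta$. Applying (5) to $\prod_i|\gamma-\gamma_i^0|^2$ and using (16), we obtain $G(\rho^2)\ge c\eta$. Also $\|G-G_0\|\le C\eta$, so by the first moment term in (6) each main atom satisfies

$$\rho^2\le C\eta^2+C\sum_{\text{extra}}p_l\,\rho(\gamma_l)^2.$$

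For large $n$, some extra atom must therefore have $p\rho^2\ge c\eta$. As it belongs to $S(T)$, this atom has $\rho^{2j}\le CT\sigma^{2j}$, and so $p\ge cw/T$. Now (18) proves the claim. We have also shown that

$$p_{(k_0+1)}\ge cw/T\quad\text{on }\Theta_T,\text{ for fixed }T\text{ and large }n. \tag{19}$$

Suppose in addition that $\beta=\alpha-d/(2j+2)>0$. By (14), for $t<1$,

$$\lambda[S(T)\cap\{p<tw\}]\le C\int_0^{tw}p^{\alpha-1}\Big(\frac T{n\eta p}\Big)^{d/(2j+2)}\mathrm dp\le CT^Ct^\beta\lambda(S_1).$$

An atom of weight less than $tw<c_0$ is extra. Lemma 3(a) therefore gives

$$\pi(\Theta_T\cap\{p_{(k)}<tw\})\le CT^C(t^\beta+\eta)\,\pi(\Theta_*), \tag{20}$$

where the term $\eta$ covers the case $CT\eta>\delta_0$.

Define $\phi=1$ if $\beta\le0$, and

$$\phi=\max\big[1,\{(p_{(k)}/w)^\beta+\eta\}^{-1/2}\big]\quad\text{if }\beta>0.$$

By (20), $\pi(\Theta_T\cap\{\phi>s\})\le CT^Cs^{-2}\pi(\Theta_*)$ for $s>1$. Together with (17), this gives in both cases

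$$\int_{\Theta_T}\phi\,\mathrm d\pi\le CT^C\pi(\Theta_*). \tag{21}$$

*Step 3: choice of the centre.* For $\theta'\in\Theta_*$ put

$$\mathcal E(\theta,\theta')=n\eta\,G(V)+n\|G-G'\|^2,\qquad\pi_1(\theta')=\pi\{\theta\in\Theta_*:n\|G-G'\|^2\le1\}.$$

We use a covering argument familiar from nonparametric regression (Györfi *et al.*, 2002, chapter 5). Since $\|\cdot\|$ is a norm on a finite vector of moments, a ball of radius $\sqrt{T/n}$ can be covered by $CT^C$ sets of diameter at most $n^{-1/2}$. Each of these sets contributes at most 1 to the following integral, so for every $\theta$

$$\int_{\Theta_*}\frac{\mathbb 1\{n\|G-G'\|^2\le T\}}{\pi_1(\theta')}\,\mathrm d\pi(\theta')\le CT^C.$$

Let $c_4=\min(1/4,c/2)$, with $c$ as in (13), and put

$$I(\theta')=\frac1{\pi_1(\theta')}\int\phi(\theta)\exp\{-c_4\mathcal E(\theta,\theta')\}\,\mathrm d\pi(\theta).$$

If $\mathcal E(\theta,\theta')\le T$ then $\theta\in\Theta_T$. Fubini's theorem and (21) give

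$$\int_{\Theta_*}I\,\mathrm d\pi\le\sum_{T=1}^\infty e^{-c_4(T-1)}CT^C\int_{\Theta_T}\phi\,\mathrm d\pi\le C\pi(\Theta_*).$$

Hence there is a $\theta_*\in\Theta_*$ with $I(\theta_*)\le C$. Let $G_*$ be its mixing measure.

*Step 4: conclusion.* By (16), lemma 4 applies to $G_*$ and $V$, with $a_0$ independent of $\varepsilon_0$. We may therefore choose $\varepsilon_0$ so that $C_\kappa n\eta\le m$.

Since $V/2\le V+\psi\le2V$, inequalities (13) and (16) give

$$l_n(G)-l_n(G_*)\le C+\xi_n-2c_4\mathcal E(\theta,\theta_*)$$

for all $\theta$. They also give $l_n(G)-l_n(G_*)\ge-C-\xi_n$ on the set that defines $\pi_1(\theta_*)$. With probability tending to 1, therefore,

$$E^\pi[\phi\exp\{c_4\mathcal E(\theta,\theta_*)\}\mid Y^n]\le Ce^{2\xi_n}I(\theta_*)=O_P(1).$$

Thus $\mathcal E(\theta,\theta_*)=O_\pi(1)$, and (19) proves theorem 1(b). Also $\phi=O_\pi(1)$. When $\beta>0$ this means that $p_{(k)}=\Omega_\pi(w)$, which proves theorems 1(c) and 2(c). ∎

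### C.3. Proof of theorem 2(b)

Here $d=1$ and $\alpha>0$ is arbitrary. We choose a small constant $\kappa$ and then a small constant $\varepsilon_0$. The constants $c$ and $C$ depend on neither. Put

$$\eta=\varepsilon_0\min\Big\{\frac mn,\Big(\frac{\log n}n\Big)^{1/(j+2)}\Big\},\qquad\sigma=\Big(\frac{\log n}{\kappa z^2}\Big)^{1/(2j)},\qquad w=\frac\eta{\sigma^2}.$$

Then $z^2/\log n\to\infty$, $\sigma\to0$ and $w=\kappa^{1/j}\varepsilon_0^{(j+2)/j}\tilde r_j$.

*Step 1: the centre and the penalty.* Write $l=j_1+\dots+j_{k_0}$ with $0\le j_i\le j$. In the $i$th cell let $G_*$ have extra atoms of weight $w$ at $\gamma_i^0+\sigma,\dots,\gamma_i^0+j_i\sigma$. Add one more atom $\gamma_i^*$, chosen so that the cell has mass $p_i^0$ and mean $\gamma_i^0$. Then $0\le\gamma_i^0-\gamma_i^*\le Cw\sigma$, and $\|G_*-G_0\|\le C\eta$ by (6).

Let $Q$ be the monic polynomial whose roots are the $k_0+l$ atoms of $G_*$, and let $V=Q^2$. Then $G_*(V)=0$. Treating separately the cases $\rho\ge2(j+1)\sigma$ and $\rho<2(j+1)\sigma$, we find

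$$\rho^{2j+2}\le C(V+\sigma^{2j}\rho^2). \tag{22}$$

In particular $\eta G_*(\rho^{2j+2})=O(n^{-1}\log n)$. Lemma 4 therefore applies, and its corruptions are $m$-corruptions when $\varepsilon_0$ is small.

*Step 2: concentration.* Put $\nu=G-G_*$. By (6), $G(\rho^2)\le C(\eta+\|\nu\|)$. Using (13), (22) and the identity $\kappa n\eta^2\sigma^{2j}=\log n$, we obtain for small $\kappa$

$$\begin{aligned}
l_n(G)-l_n(G_*)&\le-\tfrac12\tau n\eta\,G(V)-cn\|\nu\|^2+C\tau(1+\|\nu\|/\eta)\log n+\xi_n\\
&\le-\tfrac12\tau n\eta\,G(V)-\tfrac12cn\|\nu\|^2+C\tau\log n+o(\log n)+\xi_n.
\end{aligned}$$

The second line uses $(\log n)^2/z^2=o(\log n)$.

On the set $\{\|\nu\|\le1/n\}$ we have $l_n(G)-l_n(G_*)\ge-C$, by (7) and (8). This set contains all parameters within $c/n$ of a representation of $G_*$, so it has prior probability at least $n^{-C}$. It follows that, with posterior probability tending to 1 in probability,

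$$G(V)\le\frac{C\log n}{n\eta}=C\kappa\eta\sigma^{2j},\qquad\|\nu\|=O\Big\{\Big(\frac{\log n}n\Big)^{1/2}\Big\}=O(\eta\sigma^j),\qquad G(\rho^2)\le C\eta. \tag{23}$$

*Step 3: each extra atom of $G_*$ is matched.* Suppose that (23) holds. Let $\zeta$ be an extra atom of $G_*$ in the $i$th cell, and put

$$I_\zeta=[\zeta-\sigma/3,\zeta+\sigma/3],\qquad Q_0(\gamma)=\prod_{i'=1}^{k_0}(\gamma-\gamma_{i'}^*),\qquad P_\zeta(\gamma)=\frac{Q_0(\gamma)Q(\gamma)}{\gamma-\zeta}.$$

The polynomial $P_\zeta$ has bounded coefficients and vanishes at every atom of $G_*$ except $\zeta$. Hence

$$|G_*(P_\zeta)|=w|Q_0(\zeta)Q'(\zeta)|\ge cw\sigma^{j_i+1},\qquad|\nu(P_\zeta)|=O(\eta\sigma^j)=o(w\sigma^{j+1}).$$

On $I_\zeta$ we have $|P_\zeta|\le C\sigma^{j_i+1}$. Outside $I_\zeta$ we have $|P_\zeta|\le3|Q_0Q|/\sigma$. Since $Q_0^2\le C(\rho^2+w^2\sigma^2)$, the Cauchy–Schwarz inequality and (23) give

$$\int_{\Gamma\setminus I_\zeta}|P_\zeta|\,\mathrm dG\le\frac3\sigma\{G(Q_0^2)G(V)\}^{1/2}\le C\sqrt\kappa\,\eta\sigma^{j-1}=C\sqrt\kappa\,w\sigma^{j+1}.$$

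As $j_i\le j$, these bounds imply that $G(I_\zeta)\ge cw$, provided that $\kappa$ is small and $n$ is large. On the other hand $\rho\ge2\sigma/3$ on $I_\zeta$, so $G(I_\zeta)\le C\eta/\sigma^2=Cw$.

The $l$ intervals $I_\zeta$ are disjoint, and each contains an atom of $G$ whose weight lies between $cw$ and $Cw$. If $\varepsilon_0$ is small then $Cw<c_0$, so these atoms are distinct from the $k_0$ main atoms. Hence $p_{(k_0+l)}\ge cw$. When $l=k-k_0$ they are all the extra atoms, and so $p_{(k_0+1)}\le Cw$. ∎
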